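\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\cS}{\mathcal S}\newcommand{\cJ}{\mathcal J}\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}\newcommand{\cZ}{\mathcal Z}\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}\newcommand{\cP}{\mathcal P}\newcommand{\cI}{\mathcal I}
\newcommand{\bbP}{\mathbb P}\newcommand{\bbE}{\mathbb E}\newcommand{\bbN}{\mathbb N}
\newcommand{\bbZ}{\mathbb Z}\newcommand{\bbR}{\mathbb R}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{proposition}{Proposition}
\newenvironment{pf}[1]{\par\noindent\emph{#1.} }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Weakly-Coupled Multi-Action Restless Bandits -- Optimal Exponents and an Exact Criterion for Exponential Convergence}
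\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider groups of multi-action restless bandit processes over a finite horizon, coupled by arbitrary linear constraints that must hold on every sample path. Fu, Moran and Ni\~no-Mora showed that, under policies with a Lipschitz limit, an $\epsilon$-deviation from a deterministic trajectory has probability at most $e^{-Ch}$, where $h$ is the system size and $C$ is unspecified. We determine the best possible $C$ and replace their sufficient condition by necessary and sufficient ones. The best exponent over all feasible policies is the value of a deterministic game. In this game, nature pays relative entropy to distort the transitions, and may delete for free transitions that carry no mass. Some feasible policies converge exponentially to a closed set of trajectories if and only if the controller can stay in that set against nature's free moves. In that case, deterministic policies achieve a bound $Ce^{-ch\epsilon^2}$ for all $\epsilon$ and all feasible $h$ simultaneously. We assume no regularity of the policies, no non-degeneracy, and no always-feasible action. The criterion can fail: in a three-period instance with a tight fluid relaxation, no asymptotically optimal policies converge exponentially. Every subexponential rate, however, is always achievable.
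\end{abstract}

\section{Introduction}
\subsection{Overview and Motivation}

The \emph{restless multi-armed bandit} (RMAB) of \cite{whittle} is a large Markov decision process (MDP) assembled from small ones, the \emph{bandit processes}, which interact only through a budget on their actions. Allowing several actions and several constraints leads to weakly coupled MDPs \cite{adelman}. Fu, Moran and Ni\~no-Mora \cite{fmn} study the finite-horizon case in which the processes form finitely many \emph{gangs} of identical members, and call it the \emph{weakly coupled gangs} (WCG) problem. The gang sizes are proportional to a parameter $h$, the \emph{size dimension}. The object of interest is the trajectory $Z^h$ of the fractions of processes in each state and action.

The main theorem of \cite{fmn} (Theorem~2 of its first version) concerns families of policies whose decision rules have a Lipschitz limit. It gives a deterministic trajectory $z$ such that, for every $\epsilon>0$,
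\begin{equation}\label{eq:fmn}
\bbP\{\|Z^h-z\|>\epsilon\}\le e^{-Ch}\quad\text{for some $C>0$ and all large $h$.}
\end{equation}
That paper also constructs a feasible family for which $z$ is optimal, provided that every state has a cheapest action and the cheapest actions are always feasible.

This leaves three questions. Which policies satisfy \eqref{eq:fmn}? How large can $C$ be? For which targets, and in particular for which optimal ones, can \eqref{eq:fmn} be achieved by feasible policies at all? We answer them for every WCG.

The last two questions are difficult because the constraints must hold surely. Without a fallback action, the presence of a single process in a suitable state can decide whether a positive fraction of the population may take some action. That process is invisible on the fluid scale, and the probability that it is missing need not be exponentially small.

\subsection{Main Results and Roadmap}

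\begin{enumerate}[label=(\arabic*)]
\item Theorem~\ref{thm:family} characterizes exponential convergence for an arbitrary policy family. For the policies of \cite{fmn}, it reduces Lipschitz continuity on the whole simplex to continuity at one point per period. This weaker condition is necessary when all transition probabilities are positive (Proposition~\ref{prop:voting}). This part is elementary.
\item Theorem~\ref{thm:exponent} identifies the best exponent in \eqref{eq:fmn}, over all feasible policies, as the value of a deterministic \emph{scenario game}. At every finite size, its upper and lower bounds match up to a polynomial factor and an $O(1/h)$ shift of $\epsilon$.
\item Theorem~\ref{thm:criterion} gives a necessary and sufficient condition for a closed set of trajectories to be an exponential limit of feasible policies. It also shows that any exponential convergence, however poor its exponents, can be upgraded to $Ce^{-ch\epsilon^2}$ by changing the policies. Section~\ref{sec:fluid} deduces exactly when exponential convergence to optimality is possible, and gives an instance where it is not.
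\end{enumerate}

\subsection{Relations to the Literature}

Finite-horizon fluid policies have mostly been judged by their expected reward. For the RMAB, \cite{ggy23} relates continuity, Lipschitz continuity and local linearity of a policy to its optimality gap, and \cite{yww} treats degenerate instances by a Gaussian correction. Several actions and constraints are covered in \cite{bz,ggy24}, which assume an always-feasible action. Exponential bounds in probability were obtained for a patrolling model in \cite{fwc} and then for Lipschitz-limit policies in \cite{fmn}, the closest work to ours.

Large deviation principles for a \emph{fixed} continuous mean-field dynamics are known \cite{dawson,saldi}. Theorem~\ref{thm:family} is in their spirit and uses only the method of types \cite{dz}. The representation of exponential control criteria by games with a relative entropy cost is classical \cite{daipra}, and has been used for many-agent systems \cite{dlr}. What is new in our game is nature's choice of a scenario and the scenario-dependent cones available to the controller. Without them the exponent is wrong in general (Section~\ref{subsec:example}).

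Several ingredients of the proofs are borrowed. The backward recursion for sure feasibility goes back to \cite{br}. Steering a real system along a simulated one is the ``control with a guide'' of \cite{ks}; a related device is used for restless bandits in \cite{hong}. A finitely generated semigroup contains all points of its lattice that lie deep inside its cone \cite[Corollary~1.5]{kk}, a fact also exploited for forall-exist integer statements \cite{bach}. It fails for general semigroups \cite[Example~1.8]{kk}. Our semigroups need not be finitely generated, and we prove that the property nevertheless survives the quantifier alternations of a WCG, even with irrational constraint coefficients.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:conv} states the three theorems. Section~\ref{sec:fluid} contains their consequences for optimality, the underlying algorithm and the example. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

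\section{The Problem}\label{sec:model}

Write $\bbN_0$ for the non-negative integers and $[T]_0=\{0,\dots,T\}$. For a vector, $|\cdot|$ is the $\ell_1$ norm and $\|\cdot\|$ is the maximum norm, taken also over time when there is a time index. Distances, including $\dist$, refer to $\|\cdot\|$. Positive constants $C,c$ may change from line to line.

\subsection{System Model}

There are $I$ gangs and a horizon $T\ge1$. Gang $i$ has $hN_i^0$ processes, where $N^0_i\ge 1$. They share finite state and action spaces, a transition kernel and a reward function. Put $N^0=\sum_iN_i^0$ and $N=hN^0$.

Let $\cS$ be the set of gang-state pairs and $\cJ$ the set of gang-state-action triples. A process in triple $j$ earns expected reward $r_j$ and moves to $s\in\cS$ with probability $p_{j,s}$. Given the past, the processes move independently. The set of \emph{edges} is $\cE=\{(j,s):p_{j,s}>0\}$. The kernels are \emph{positive} if $p_{j,s}>0$ whenever $j$ and $s$ belong to the same gang. For $x\in\bbR^{\cJ}$ and $w\in\bbR^{\cE}$, define
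\[
(Bx)_s=\sum_a x_{(s,a)},\quad (Dw)_j=\sum_s w_{j,s},\quad (Gw)_s=\sum_j w_{j,s},\quad (x\otimes p)_{j,s}=x_jp_{j,s}.
\]
None of these maps increases $|\cdot|$.

Let $X(t)\in\bbN_0^{\cJ}$ count the processes in each triple at time $t$, and let $W(t)\in\bbN_0^{\cE}$ count those that then move along each edge. Thus $DW(t)=X(t)$ and $GW(t)=BX(t+1)$. The initial state is $BX(0)=hn^0$ for a fixed $n^0\in\bbN_0^{\cS}$. We set $y^0=n^0/N^0$ and $Z^h(t)=X(t)/N$. The coupling constraints are
\begin{equation}\label{eq:constraint}
FX(t)\le0,\qquad t\in[T]_0,
\end{equation}
where $F$ is an arbitrary real matrix. Equalities are represented by pairs of inequalities.

A \emph{policy} may be randomized and may use the entire history. It is a \emph{voting policy} if $Z^h(t)=\pi^h_t(BZ^h(t))$ for deterministic maps $\pi_t^h$. It is \emph{feasible} if \eqref{eq:constraint} holds almost surely. Let $\cH$ be the set of sizes $h\ge1$ that admit a feasible policy. Our only standing assumption is $\cH\neq\emptyset$. Feasible systems can be run side by side, so $\cH$ is then infinite.

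\section{Fast Convergence in Size Dimension}\label{sec:conv}

\subsection{Asymptotic Regime}

A \emph{policy family} $\varphi$ specifies one policy for each $h$ in an infinite set. Let $\cZ\subset(\bbR^{\cJ})^{T+1}$ be non-empty and closed. We say that $\varphi$ \emph{converges exponentially} to $\cZ$ if, for every $\epsilon>0$, there is $C>0$ such that $\bbP\{\dist(Z^h,\cZ)>\epsilon\}\le e^{-Ch}$ for all large $h$. The case $\cZ=\{z\}$ is \eqref{eq:fmn}.

A \emph{flow} is a non-negative tuple $\omega=(z(0),v(0),\dots,v(T-1),z(T))$ with
\[
Bz(0)=y^0,\qquad Dv(t)=z(t),\qquad Bz(t+1)=Gv(t).
\]
Its \emph{trajectory} is $z=(z(t))_{t\in[T]_0}$, and its \emph{cost} is the relative entropy
\[
\cI(\omega)=\sum_{t<T}\sum_{e\in\cE}v_e(t)\log\frac{v_e(t)}{(z(t)\otimes p)_e}\ \ge0 .
\]
The cost vanishes exactly when $v(t)=z(t)\otimes p$ for all $t$, and then $z$ is called a \emph{fluid trajectory}. The flows form a compact set. Since $\cI$ is a finite sum of linear terms and terms $\pm u\log u$, it is continuous, and for every $C_1$ there is $C_2$ such that
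\begin{equation}\label{eq:modulus}
\|\omega-\omega'\|\le C_1/N\quad\Longrightarrow\quad N|\cI(\omega)-\cI(\omega')|\le C_2\log(N+1).
\end{equation}

A \emph{lattice flow} is a flow with $N\omega$ integral. There are at most $(N+1)^C$ of them, and the empirical flow $\omega^h=(X(0),W(0),\dots,X(T))/N$ is one. Given a policy, let $q^h(\omega)$ be the product over $t$ of the conditional probabilities of $X(t)=Nz(t)$, given that all earlier counts agree with $N\omega$. Set $q^h(\omega)=0$ if a conditioning event is null. For a voting policy, $q^h(\omega)$ is $1$ if $\omega$ obeys the policy and $0$ otherwise.

A sample of size $n$ from a law $p$ on $d$ points has a given possible empirical law $\nu$ with probability between $(n+1)^{-d}e^{-n\mathrm{KL}(\nu\|p)}$ and $e^{-n\mathrm{KL}(\nu\|p)}$ \cite[Lemma~2.1.9]{dz}. Applying this to each triple and period gives
\begin{equation}\label{eq:types}
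(N+1)^{-T|\cE|}\,q^h(\omega)e^{-N\cI(\omega)}\le\bbP\{\omega^h=\omega\}\le q^h(\omega)e^{-N\cI(\omega)}.
\end{equation}
Also, under any policy, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\bbP\Bigl\{\max_{t<T}\|W(t)-X(t)\otimes p\|>\delta N\Bigr\}\le2T|\cE|e^{-2N\delta^2},\qquad\delta>0.
\end{equation}

\subsection{Convergence of a Given Policy Family}

Let $\cA(\varphi)$ consist of the trajectories of the zero-cost flows that are limits of lattice flows $\omega_k$, at sizes $h_k\to\infty$, with $q^{h_k}(\omega_k)=e^{-o(h_k)}$.

\begin{theorem}\label{thm:family}
A policy family $\varphi$ converges exponentially to $\cZ$ if and only if $\cA(\varphi)\subset\cZ$.
\end{theorem}

Call a voting family \emph{continuous at} a fluid trajectory $z$ if, for each $t$, we have $\pi_t^{h_k}(y_k)\to z(t)$ whenever $h_k\to\infty$ and $y_k\to Bz(t)$. Here $y_k$ is a vector of state fractions at size $h_k$, and $y_k=y^0$ if $t=0$.

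\begin{proposition}\label{prop:voting}
Let $\varphi$ be a voting family.
\begin{enumerate}[label=(\roman*)]
\item If $\varphi$ is continuous at a fluid trajectory $z$, then it converges exponentially to $z$. For positive kernels, the converse holds.
\item If $\|\pi^h_t(y)-\pi^h_t(y')\|\le\kappa(\|y-y'\|+1/N)$ for all $h,t,y,y'$, then $\bbP\{\|Z^h-\bbE Z^h\|>\epsilon\}\le Ce^{-ch\epsilon^2}$ for all $h$ and $\epsilon>0$, where $C,c$ depend only on $\kappa$ and the model.
\end{enumerate}
\end{proposition}

Both statements are proved in Appendix~\ref{app:family}. If the maps $\pi_t^h$ converge uniformly to Lipschitz maps, the family is continuous at the orbit of those maps, so (i) contains \eqref{eq:fmn}. A revised version of \cite{fmn} works with voting policies, assumes a Lipschitz constant uniform in $h$, and centres at the mean. That version is contained in (ii).

Some uniformity in $h$ is indispensable. Let every process toss a fair coin, and activate all of them exactly when the fraction of heads lies in $[\frac12+N^{-1/2},\frac12+2N^{-1/2}]$. This rule tends to zero pointwise, but the probability of activation has a limit in $(0,1)$.

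\subsection{The Optimal Exponent and the Attainable Targets}\label{subsec:game}

Define the \emph{viable} action counts backwards in time by
\begin{equation}\label{eq:viable}
\begin{aligned}
M_T&=\{x\in\bbN_0^{\cJ}:Fx\le0\},\\
M_t&=\{x\in M_T:\ Gw\in BM_{t+1}\text{ for all }w\in\bbN_0^{\cE}\text{ with }Dw=x\}.
\end{aligned}
\end{equation}
Given $X(t)=x$, every such $w$ has positive probability. By backward induction, a policy is therefore feasible if and only if $X(t)\in M_t$ almost surely for all $t$.

A \emph{cover} is a set $\gamma\subset\cE$ containing at least one edge out of each triple. A \emph{scenario} $\sigma$ of length $t\le T$ is a sequence of $t$ covers, and $\sigma\gamma$ denotes its extension by $\gamma$. For $M\subset\bbN_0^{\cJ}$, let
\[
U(M,\gamma)=\{w\in\bbN_0^{\cE}:\supp w\subset\gamma,\ Dw\in M\}.
\]
For the empty scenario, and then for $\sigma$ of length $t<T$, set
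\begin{equation}\label{eq:A}
A(\emptyset)=\{x\in M_0:Bx\in\bbN_0n^0\},\qquad
A(\sigma\gamma)=\{x\in M_{t+1}:Bx\in GU(A(\sigma),\gamma)\}.
\end{equation}
Apart from $0$, the set $A(\sigma)$ consists of the action counts that a feasible policy, at some size, can use on a sample path whose transitions stay within $\sigma$. Let $K(\sigma)$ be the closed convex cone generated by $A(\sigma)$.

\medskip\noindent\textbf{Scenario game:} \emph{Start from $y=y^0$ and $\sigma=\emptyset$. In period $t$, the controller chooses $z(t)\in K(\sigma)$ with $Bz(t)=y$. If $t<T$, nature then chooses a cover $\gamma$ and a vector $v(t)\ge0$ with $\supp v(t)\subset\gamma$ and $Dv(t)=z(t)$. The next period starts from $Gv(t)$ and $\sigma\gamma$.}\medskip

\begin{lemma}\label{lem:cones}
The finitely many cones $K(\sigma)$ are polyhedral, and the controller always has a legal move.
\end{lemma}

Appendix~\ref{app:deep} contains the proof. A \emph{strategy} $\theta$ is any rule that assigns a legal move of the controller to each history. Each play produces a flow, and hence has a trajectory and a cost. Define, with $\inf\emptyset=\infty$,
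\[
\Lambda_\theta(\epsilon)=\inf\{\cI(\omega):\omega\text{ is a play of }\theta\text{ with }\dist(z,\cZ)>\epsilon\},\qquad
\Lambda(\epsilon)=\sup_\theta\Lambda_\theta(\epsilon).
\]
The function $\Lambda:\bbR\to[0,\infty]$ is non-decreasing and does not involve $h$. Let $P_h^*(\epsilon)$ be the infimum of $\bbP\{\dist(Z^h,\cZ)>\epsilon\}$ over all feasible policies at size $h$.

\begin{theorem}\label{thm:exponent}
There is a constant $C$, depending only on the model, such that for every $\cZ$, $\epsilon>0$ and $h\in\cH$,
\begin{equation}\label{eq:exponent}
(N+1)^{-C}e^{-N\Lambda(\epsilon+C/N)}\le P_h^*(\epsilon)\le(N+1)^{C}e^{-N\Lambda(\epsilon-C/N)}.
\end{equation}
In particular, $-h^{-1}\log P^*_h(\epsilon)\to N^0\Lambda(\epsilon)$ along $\cH$ at every continuity point of $\Lambda$, hence for all but countably many $\epsilon$.
\end{theorem}

Theorem~\ref{thm:exponent} lets the policy depend on $\epsilon$, whereas \eqref{eq:fmn} asks one family to serve every $\epsilon$. Whether such a family exists is decided by nature's free moves. In a zero-cost play, nature must take $v(t)=z(t)\otimes p$, but it may still delete edges out of the triples with $z_j(t)=0$. A strategy $\theta$ thus has finitely many zero-cost plays. Let $\cT(\theta)$ be the set of their trajectories.

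\begin{theorem}\label{thm:criterion}
For every WCG and every non-empty closed $\cZ$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some feasible policy family converges exponentially to $\cZ$.
\item Some strategy $\theta$ satisfies $\cT(\theta)\subset\cZ$.
\item There are deterministic feasible policies, one for each $h\in\cH$, and constants $C,c>0$ such that
\begin{equation}\label{eq:subg}
\bbP\{\dist(Z^h,\cZ)>\epsilon\}\le Ce^{-ch\epsilon^2}\qquad\text{for all }h\in\cH\text{ and }\epsilon>0.
\end{equation}
\end{enumerate}
If $\cZ$ is a single trajectory, the policies in (c) can be taken to be voting policies.
\end{theorem}

We prove the two theorems in Appendices~\ref{app:exponent} and~\ref{app:criterion}. They rest on the following result, established in Appendix~\ref{app:sim}: the game and the finite system imitate each other up to a bounded number of processes.

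\begin{proposition}\label{prop:sim}
There is a constant $C$, depending only on the model, such that the following hold for every $h\in\cH$.
\begin{enumerate}[label=(\roman*)]
\item For every strategy $\theta$, there is a deterministic feasible policy under which $\omega^h$ is always within $C/N$ of a play of $\theta$.
\item For every feasible policy, there is a strategy each of whose plays is within $C/N$ of a lattice flow $\omega$ with $q^h(\omega)\ge(N+1)^{-C}$.
\end{enumerate}
\end{proposition}

\section{Fluid Approximation}\label{sec:fluid}

\subsection{Asymptotic Optimality in Size Dimension: When the Rate Is Exponential}

Let $\cP$ be the set of fluid trajectories $z$ with $z(t)\in K(\cE,\dots,\cE)$ for all $t$, where the full cover is repeated $t$ times. This set is compact and convex. A feasible policy has $X(t)\in A(\cE,\dots,\cE)$ almost surely, so its mean trajectory $\bbE Z^h$ belongs to $\cP$, however irregular the policy is.

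\begin{proposition}\label{prop:always}
Let $z\in\cP$ and $\cZ=\{z\}$.
\begin{enumerate}[label=(\roman*)]
\item For each $h\in\cH$ and $\epsilon>0$, some feasible policy has $\bbP\{\|Z^h-z\|>\epsilon\}\le Ce^{-ch\epsilon^2}$, where $C,c$ depend only on the model.
\item For each $g(h)=o(h)$, some feasible family has $\bbP\{\|Z^h-z\|>\epsilon\}\le e^{-g(h)}$ for every $\epsilon>0$ and all large $h\in\cH$.
\item If $z_j(t)>0$ for some $t<T$ and some triple $j$ with at least two outgoing edges, then $\Lambda(\epsilon)=O(\epsilon^2)$ as $\epsilon\downarrow0$. The order $h\epsilon^2$ in (i) and in \eqref{eq:subg} is then optimal.
\end{enumerate}
\end{proposition}

Let $\Gamma(z)=N^0\sum_t\langle r,z(t)\rangle$. Let $\Gamma^{*,h}$ be the largest value of $\bbE\Gamma(Z^h)$ over feasible policies, and put $\Gamma^*=\limsup_{h\in\cH}\Gamma^{*,h}$. A feasible family is \emph{exponentially optimal} if $\bbP\{\Gamma(Z^h)<\Gamma^*-\epsilon\}$ decays exponentially in $h$ for every $\epsilon>0$.

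\begin{proposition}\label{prop:opt}
An exponentially optimal family exists if and only if some strategy $\theta$ has $\Gamma(z)\ge\Gamma^*$ for all $z\in\cT(\theta)$. Under either of the following conditions, such a family exists, and \eqref{eq:subg} is achievable for $\cZ=\{z\}$ with any $z\in\cP$.
\begin{enumerate}[label=(\roman*)]
\item Each state has an action that minimizes all rows of $F$ simultaneously, and these actions satisfy \eqref{eq:constraint} in every configuration of every size.
\item The kernels are positive.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:opt} proves both propositions. Condition (i) is the assumption under which \cite{fmn} constructs its policy. Condition (ii) places no restriction on the constraints.

\subsection{An Algorithm That Follows a Strategy}\label{subsec:algo}

The policy of Proposition~\ref{prop:sim}(i) maintains a simulated play of $\theta$, the \emph{guide}, and a subset of the processes, the \emph{core}. Initially the core is the whole population. Period $t$ has four steps; Appendix~\ref{app:sim} fixes the constants.
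\begin{enumerate}[label=\roman*)]
\item Obtain the move $z(t)\in K(\sigma)$ of $\theta$ in the guide.
\item Give the core an action count in $A(\sigma)$ that lies deep inside $K(\sigma)$ and at bounded distance from $Nz(t)$ (Lemma~\ref{lem:lift}). Give the other processes any action count in $M_t$.
\item Observe the transitions. Remove a bounded, separately viable group from the core, so that each edge is used by either none or many of the remaining members (Lemma~\ref{lem:peel}).
\item Enter the edges and the transition frequencies of the remaining core as nature's move in the guide.
\end{enumerate}

\subsubsection{Computational Complexity}
Besides the call to $\theta$, each period needs one linear program and one lattice rounding, in dimensions independent of $h$. The processes outside the core are bounded in number, so their actions can be read from a finite table. For the strategy used to prove \eqref{eq:subg}, the call to $\theta$ is one more linear program. The cones and constants are independent of $h$, but we do not claim that they can be computed efficiently.

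\subsection{An Instance Without Exponential Convergence}\label{subsec:example}

Take $T=2$ and two gangs of $h$ processes each, the \emph{spares} and the \emph{workers}. States record the time, and all rewards and constraint coefficients not mentioned below are zero.
\begin{itemize}
\item At $t=0$, each spare is either sold, for reward $1$, or kept. A kept spare becomes \emph{ready} at $t=1$ with probability $1/2$, and then stays ready.
\item At $t=1$, each worker either idles or works, the latter for reward $1$. A worker that works becomes \emph{pending} at $t=2$ with probability $1/2$.
\item At $t=2$, each pending worker chooses a charge $+1$ or $-1$, and each ready spare chooses a charge $0$ or $+1$. The charges must sum to zero.
\end{itemize}

\begin{proposition}\label{prop:example}
In this instance $\Gamma^{*,h}\to2$, which is also the value of the relaxation that imposes \eqref{eq:constraint} only in expectation. Every feasible policy satisfies
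\begin{equation}\label{eq:tradeoff}
\bbP\{\Gamma(Z^h)\le1\}\ge2^{-h(2-\bbE\Gamma(Z^h))}.
\end{equation}
Hence no family is exponentially optimal, and no asymptotically optimal feasible family satisfies \eqref{eq:fmn}. For $0<\epsilon<1$, the minimum of $\bbP\{\Gamma(Z^h)<2-\epsilon\}$ over feasible policies is $2^{-\lfloor\epsilon h\rfloor}$.
\end{proposition}
\begin{pf}{Proof}
If some spare is ready, any number of pending workers can be balanced, so all workers may work. If none is ready, nobody may work, since exactly one worker could become pending. Keeping $k$ spares thus gives at best $\Gamma(Z^h)=2-k/h$ with probability $1-2^{-k}$, and $1-k/h$ otherwise. This proves the last claim, and shows that $\Gamma^{*,h}=2-\min_{0\le k\le h}(k/h+2^{-k})\to2$. The relaxed value does not depend on $h$ and lies between $\Gamma^{*,h}$ and $2$.

For random $k$ we have $\bbE k\le h(2-\bbE\Gamma(Z^h))$. Jensen's inequality gives $\bbP\{\Gamma(Z^h)\le1\}\ge\bbE2^{-k}\ge2^{-\bbE k}$, which yields \eqref{eq:tradeoff}. Its right side is $e^{-o(h)}$ whenever $\bbE\Gamma(Z^h)\to2$.
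\end{pf}

In the game, reward $2$ requires keeping no spares. Nature can then delete the edge into the ready state for free, and the resulting cone forbids work. If the cones $K(\sigma)$ were replaced by $\{z\ge0:Fz\le0\}$, the controller would earn $2$ in every play. That simpler game would predict an infinite exponent in place of $\epsilon\log2$.

\section{Conclusions}\label{sec:concl}

We have characterized the policy families that converge exponentially, found the best exponent available to feasible policies, and identified the targets that a single feasible family can approach exponentially fast. For a trajectory in $\cP$ there are two cases: either the bound $Ce^{-ch\epsilon^2}$ is achievable, or every subexponential rate is achievable but exponential convergence is not. The results hold for arbitrary real constraints. The model and the horizon are fixed throughout, and we have not estimated how the constants grow with them.

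\appendices

\section{Proofs of Theorem~\ref{thm:family} and Proposition~\ref{prop:voting}}\label{app:family}

\begin{pf}{Proof of Theorem~\ref{thm:family}}
Suppose that $z\in\cA(\varphi)\setminus\cZ$, with approximating flows $\omega_k$. Then $\cI(\omega_k)\to0$, so \eqref{eq:types} gives $\bbP\{\omega^{h_k}=\omega_k\}=e^{-o(h_k)}$. Exponential convergence thus fails for $\epsilon=\dist(z,\cZ)/2$.

Conversely, suppose that it fails for some $\epsilon$. Along some $h_k\to\infty$, the event $\{\dist(Z^{h_k},\cZ)>\epsilon\}$ has probability $e^{-o(h_k)}$. The same is then true of one of the polynomially many lattice flows $\omega_k$ in this event. By \eqref{eq:types}, $q^{h_k}(\omega_k)=e^{-o(h_k)}$ and $\cI(\omega_k)\to0$. A limit point of $(\omega_k)$ yields an element of $\cA(\varphi)$ at distance at least $\epsilon$ from $\cZ$.
\end{pf}

The next observation is used here and in Appendix~\ref{app:opt}.

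\begin{lemma}\label{lem:steer}
Let the kernels be positive, let $z$ be a fluid trajectory, and let $\gamma\supset\supp(z(t)\otimes p)$ be a cover. Let $x_k$ and $y_k$ be action and state counts of a system with $N_k\to\infty$ processes, such that $x_k/N_k\to z(t)$ and $y_k/N_k\to Bz(t+1)$. For large $k$ there are $w_k\in\bbN_0^{\cE}$ supported in $\gamma$, with $Dw_k=x_k$, $Gw_k=y_k$ and $w_k/N_k\to z(t)\otimes p$.
\end{lemma}
\begin{pf}{Proof}
Define $\tilde w_k$ as follows. If $z_j(t)>0$, split $x_{k,j}$ in the proportions $p_{j,\cdot}$ and round. Otherwise put $x_{k,j}$ on one edge of $\gamma$ out of $j$. The integer vector $y_k-G\tilde w_k$ is $o(N_k)$ and sums to zero over each gang. In each gang, add it to the edges out of one triple with $z_j(t)>0$. These edges reach every state of the gang and carry counts of order $N_k$, so the result is eventually non-negative.
\end{pf}

\begin{pf}{Proof of Proposition~\ref{prop:voting}}
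(i) Let $z'\in\cA(\varphi)$. Its approximating flows obey the maps $\pi_t^{h_k}$, so continuity at $z$ gives $z'(0)=z(0)$. If $z'(t)=z(t)$, then $Bz'(t+1)=G(z(t)\otimes p)=Bz(t+1)$, and continuity gives $z'(t+1)=z(t+1)$. Hence $z'=z$, and Theorem~\ref{thm:family} applies.

For the converse, the case $t=0$ is immediate, since $Z^h(0)$ is deterministic. Let $y_k\to Bz(t+1)$ at sizes $h_k\to\infty$, and put $N_k=h_kN^0$. The vector $Z^h(t)$ tends to $z(t)$ in probability and takes polynomially many values. So there are $x_k$ with $x_k/N_k\to z(t)$ and $\bbP\{X(t)=x_k\}\ge(N_k+1)^{-C}$. By Lemma~\ref{lem:steer} and the type bound preceding \eqref{eq:types}, the state $N_ky_k$ is reached at time $t+1$ with probability $e^{-o(h_k)}$. Exponential convergence forces $\pi^{h_k}_{t+1}(y_k)\to z(t+1)$.

(ii) Take two independent runs $Z^h,\tilde Z^h$. If neither falls in the event of \eqref{eq:hoeffding}, induction on $t$ gives $\|Z^h-\tilde Z^h\|\le C(\delta+1/N)$. Integrating this tail bound gives $\bbE\exp(ch\|Z^h-\tilde Z^h\|^2)\le C$ for small $c$. By Jensen's inequality, the same holds with $\bbE Z^h$ in place of $\tilde Z^h$. Markov's inequality finishes the proof.
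\end{pf}

\section{Deep Lattice Points and Proof of Lemma~\ref{lem:cones}}\label{app:deep}

We use Hoffman's bound \cite{hoffman} in the following form. For a polyhedral cone $Q$ and a linear map $\Theta$, there is $\kappa$ such that, for all $\zeta\in Q$ and $y\in\Theta Q$,
\begin{equation}\label{eq:hoffman}
\min\{|\xi-\zeta|:\xi\in Q,\ \Theta\xi=y\}\le\kappa|y-\Theta\zeta|.
\end{equation}

A \emph{monoid} is a subset $M$ of some $\bbZ^d$ that contains $0$ and is closed under addition. Write $\bbZ M$ for the group and $K_M$ for the closed convex cone that it generates. A point $\xi$ is \emph{$R$-deep} in a convex cone $Q$ if $\xi+u\in Q$ for all $u\in\spn Q$ with $|u|\le R$. Such points exist for every $R$, and adding an element of $Q$ preserves depth. Let $M[R]$ be the set of points of $\bbZ M$ that are $R$-deep in $K_M$.

We call $M$ \emph{regular} if $K_M$ is polyhedral and $M[R]\subset M$ for some $R$. We call $M$ \emph{tame} if $M\cap V$ is regular for every linear subspace $V$. To prove regularity, it suffices to find a polyhedral cone $Q$ such that
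\begin{equation}\label{eq:test}
M\subset Q\subset\spn M,\quad\text{and all sufficiently deep points of $Q$ in $\bbZ M$ belong to $M$.}
\end{equation}
Indeed, each rational point in the relative interior of $Q$ then has a positive multiple in $M$, so $K_M=Q$.

\begin{lemma}\label{lem:lift}
Let $M$ be regular and $\Theta$ an integer matrix. There is $\kappa$, and for each $R$ there is $R'$, with the following property. For all $y\in(\Theta M)[R']$ and $\zeta\in K_M$, some $x\in M[R]$ satisfies
\[
\Theta x=y,\qquad|x-\zeta|\le\kappa|y-\Theta\zeta|+R'.
\]
In particular, $\Theta M$ is regular.
\end{lemma}
\begin{pf}{Proof}
The cone $\Theta K_M$ is polyhedral, hence closed, so it equals $K_{\Theta M}$. As $\Theta$ is integral, the lattice $\bbZ M\cap\ker\Theta$ spans $\spn M\cap\ker\Theta$. Every point of this space is thus within some fixed $\ell_1$ distance $\rho$ of the lattice.

Choose a $(R+\rho)$-deep point $b$ of $K_M$. If $R'\ge|\Theta b|$, then $y-\Theta b\in\Theta K_M$. By \eqref{eq:hoffman}, some $\xi\in K_M$ has $\Theta\xi=y-\Theta b$ and $|\xi-\zeta|\le\kappa|y-\Theta\zeta|+\kappa|\Theta b|$. Write $y=\Theta x_0$ with $x_0\in\bbZ M$. Rounding $\xi+b-x_0$ to the kernel lattice gives $x\in\bbZ M$ with $\Theta x=y$ and $|x-\xi-b|\le\rho$. This $x$ is $R$-deep, and $R'=(\kappa+1)|\Theta b|+|b|+\rho$ suffices. For the last claim, take $R$ with $M[R]\subset M$.
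\end{pf}

A \emph{selection} $\tau$ is a cover with exactly one edge $\tau(j)$ out of each triple $j$. We write $\tau\xi\in\bbR^{\cE}$ for the vector that places $\xi_j$ on $\tau(j)$. For any cover $\gamma$,
\begin{equation}\label{eq:select}
v\ge0,\ \supp v\subset\gamma\quad\Longrightarrow\quad v\in\operatorname{conv}\{\tau Dv:\tau\subset\gamma\text{ is a selection}\}.
\end{equation}
To see this, choose $\tau(j)=e$ with probability $v_e/(Dv)_j$, or arbitrarily in $\gamma$ if $(Dv)_j=0$, and take the expectation.

\begin{lemma}\label{lem:peel}
Let $M\subset\bbN_0^{\cJ}$ be a monoid, and let $Q$ be a convex cone of non-negative vectors with $M\subset Q\subset\spn M$. For each integer $R\ge1$ there is $R'$ with the following property. If $w\in\bbN_0^{\cE}$ and $Dw\in\bbZ M$ is $R'$-deep in $Q$, then there are a cover $\gamma$ and a decomposition $w=w'+w''$ in $\bbN_0^{\cE}$ such that, with $U=U(M,\gamma)$,
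\begin{enumerate}[label=(\alph*)]
\item $Dw''\in M$ and $|w''|\le R'$;
\item $w'\in\bbZ U$, and $Dw'$ is positive in every coordinate that does not vanish identically on $M$;
\item every $v\in\spn U$ with $|v-w'|\le R$ satisfies $v\ge0$ and $Dv\in Q$.
\end{enumerate}
\end{lemma}
\begin{pf}{Proof}
The case $M=\{0\}$ is trivial. Otherwise let $\cJ'$ be the set of coordinates that do not vanish identically on $M$. Fix $a\in M$ with $a_j\ge1$ on $\cJ'$, and put $R'=R+|\cE|R|a|$. For $0\le k\le|\cE|$, the vector $Dw-kRa$ is $R$-deep in $Q$, and in particular non-negative.

Start from $w'=w$. While some edge $e$ has $0<w'_e<R$, subtract from $w'$ an integer vector $u$ with
\[
0\le u\le w',\qquad Du=Ra,\qquad u_e=w'_e .
\]
Such a $u$ exists because $Dw'\ge Ra$, and $w'_e<R\le Ra_j$ for the source $j\in\cJ'$ of $e$. Each step creates a new zero entry, so there are at most $|\cE|$ steps. With $w''=w-w'$ we obtain (a).

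At the end, $Dw'$ lies in $\bbZ M$ and is $R$-deep in $Q$, and every non-zero entry of $w'$ is at least $R$. Since $Dw'-Ra/|a|\in Q$, the vector $Dw'$ is positive on $\cJ'$. Let $\gamma$ consist of $\supp w'$ and all edges out of triples outside $\cJ'$. This is a cover, and every element of $U$ is supported in $\supp w'$.

Fix a selection $\tau\subset\gamma$. We have $\tau Dw'\in\bbZ U$, since $\tau M\subset U$. The difference $w'-\tau Dw'$ is an integer combination of vectors $\mathbf 1_e-\mathbf 1_{\tau(j)}$, where $e\in\supp w'$ has source $j$. Each of these is the difference of $\tau a+\mathbf 1_e-\mathbf 1_{\tau(j)}$ and $\tau a$, both of which lie in $U$. This proves (b).

A vector $v$ as in (c) is supported in $\supp w'$, where the entries of $w'$ are at least $R$, so $v\ge0$. Moreover $D(v-w')\in\spn M$ has norm at most $R$, so $Dv\in Q$.
\end{pf}

In Lemmas~\ref{lem:lift} and~\ref{lem:peel}, any larger value of $R'$ also works.

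\begin{lemma}\label{lem:tame}
Let $M',M''$ be tame monoids and $\Theta$ an integer matrix. The following are tame monoids:
\begin{enumerate}[label=(\alph*)]
\item the set of integer points of any polyhedral cone, rational or not;
\item $\Theta M'$;
\item $M'\cap\Theta^{-1}M''$;
\item $\{x\in\bbN_0^{\cJ}:\text{every }w\in\bbN_0^{\cE}\text{ with }Dw=x\text{ lies in }M'\}$, if $M'\subset\bbN_0^{\cE}$.
\end{enumerate}
\end{lemma}
\begin{pf}{Proof}
All four sets are monoids. For (d), this is because any $w\in\bbN_0^{\cE}$ with $Dw=x+x'$ splits into two vectors of $\bbN_0^{\cE}$ with images $x$ and $x'$. In each case, let $M$ be the intersection of the set with a subspace $V$, and put $V'=\spn M$. We show that $M$ is regular.

(a) The intersection of the given cone with $V'$ satisfies \eqref{eq:test}.

(b) Here $M=\Theta(M'\cap\Theta^{-1}V)$, and Lemma~\ref{lem:lift} applies.

(c) The regular monoids $L'=M'\cap V'$ and $L''=M''\cap\Theta V'$ span $V'$ and $\Theta V'$, respectively. Take $Q=K_{L'}\cap\Theta^{-1}K_{L''}$. A deep point of $Q$ is deep in $K_{L'}$. Its image is deep in $K_{L''}$, because $\Theta:V'\to\Theta V'$ is onto and hence open. Also $\bbZ M\subset\bbZ L'$ and $\Theta\bbZ M\subset\bbZ L''$. Thus \eqref{eq:test} holds.

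(d) For each cover $\gamma$ we have $U(M,\gamma)\subset M'$. Hence the regular monoid $L_\gamma=M'\cap\spn U(M,\gamma)$ has the same span as $U(M,\gamma)$. Choose an integer $R\ge1$ with $L_\gamma[R]\subset L_\gamma$ for all $\gamma$, and set
\[
Q=\{\xi\in V':\tau\xi\in K_{L_\tau}\text{ for every selection }\tau\}.
\]
This cone is polyhedral, contains $M$, and consists of non-negative vectors.

Let $x\in\bbZ M$ be $R'$-deep in $Q$, with $R'$ from Lemma~\ref{lem:peel}. Take any $w\in\bbN_0^{\cE}$ with $Dw=x$, and let $\gamma,w',w''$ be given by that lemma. Then $w''\in M'$, because $Dw''\in M$. Since $L_\tau\subset L_\gamma$ for $\tau\subset\gamma$, Lemma~\ref{lem:peel}(c) and \eqref{eq:select} show that $w'$ is $R$-deep in $K_{L_\gamma}$. By Lemma~\ref{lem:peel}(b), $w'\in L_\gamma[R]\subset M'$. Thus $w\in M'$. As $w$ was arbitrary, $x\in M$, and \eqref{eq:test} holds.
\end{pf}

\begin{pf}{Proof of Lemma~\ref{lem:cones}}
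The sets in \eqref{eq:viable} and \eqref{eq:A} are built by the operations of Lemma~\ref{lem:tame}; for $M_t$, apply (d) to $\bbN_0^{\cE}\cap G^{-1}BM_{t+1}$. Hence all $M_t$ and $A(\sigma)$ are regular monoids, and the cones $K(\sigma)$ are polyhedral.

Since $\cH\ne\emptyset$, we have $y^0\in BK(\emptyset)$. Let $\sigma$ have length $t<T$ and put $U=U(A(\sigma),\gamma)$. From $A(\sigma)\subset M_t$ we get $GU\subset BM_{t+1}$, and so
\begin{equation}\label{eq:next}
GU=BA(\sigma\gamma).
\end{equation}
Each selection $\tau\subset\gamma$ maps $K(\sigma)$ into $K_U$. By \eqref{eq:select},
\begin{equation}\label{eq:KU}
v\ge0,\ \supp v\subset\gamma,\ Dv\in K(\sigma)\quad\Longrightarrow\quad v\in K_U.
\end{equation}
After any move $(\gamma,v)$ of nature, we therefore have $Gv\in K_{GU}=BK(\sigma\gamma)$. So the controller has a legal reply.
\end{pf}

\section{Proof of Proposition~\ref{prop:sim}}\label{app:sim}

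\begin{pf}{Proof of part (i)}
We choose constants $R_t,R_t',R_t''$ for $t=T,\dots,0$, in this order, each valid for all of the finitely many scenarios concerned.
\begin{itemize}
\item $R_t$ satisfies $A(\sigma)[R_t]\subset A(\sigma)$ for $\sigma$ of length $t$. If $t<T$, it is also at least the constant $R'$ of Lemma~\ref{lem:peel} for $M=A(\sigma)$, $Q=K(\sigma)$ and $R=R''_{t+1}$.
\item $R'_t$ is the constant $R'$ of Lemma~\ref{lem:lift} for $M=A(\sigma)$, $\Theta=B$ and $R=R_t$.
\item For $t\ge1$, the integer $R''_t\ge1$ is such that $G$ maps $U[R''_t]$ into $(GU)[R'_t]$, for all $U=U(A(\sigma),\gamma)$ with $\sigma$ of length $t-1$. It exists because $G:\spn U\to\spn GU$ is open.
\end{itemize}
If $N<R_0'$, any deterministic feasible policy proves the claim with $C=R'_0$, since flows have entries in $[0,1]$. So assume $N\ge R_0'$, and run the steps of Section~\ref{subsec:algo}.

At the start of period $t$, let $(y,\sigma)$ be the position of the guide. Let $\hat y$ and $\check y$ be the state counts inside and outside the core. We maintain
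\begin{equation}\label{eq:invariant}
\hat y\in(BA(\sigma))[R'_t],\qquad\check y\in BM_t,\qquad|\hat y-Ny|\le C_t,
\end{equation}
where $C_t$ depends only on the model. This holds at $t=0$, because $\check y=0$ and $\hat y=hn^0\in BA(\emptyset)$ is $N$-deep in the ray through $n^0$. Note that \eqref{eq:invariant} implies $|\check y|=N-|\hat y|\le C_t$.

Let $z$ be the move of $\theta$. Lemma~\ref{lem:lift}, with $\zeta=Nz$, gives $\hat x\in A(\sigma)[R_t]\subset M_t$ such that $B\hat x=\hat y$ and $|\hat x-Nz|\le\kappa C_t+R'_t$. Apply $\hat x$ to the core, and any $\check x\in M_t$ with $B\check x=\check y$ to the rest. Then $X(t)=\hat x+\check x\in M_t$, so the policy is feasible.

If $t<T$, let $\hat w$ and $\check w$ be the observed edge counts of the two groups. Apply Lemma~\ref{lem:peel} to $\hat w$, obtaining $\gamma,w',w''$, and keep in the core only the processes counted by $w'$. With $U=U(A(\sigma),\gamma)$, Lemma~\ref{lem:peel}(b),(c) and \eqref{eq:KU} give $w'\in U[R''_{t+1}]$. By \eqref{eq:next}, the new core count $Gw'$ lies in $(BA(\sigma\gamma))[R'_{t+1}]$. The new count outside the core is $G(\check w+w'')$. It lies in $BM_{t+1}$, because $\check x+Dw''\in M_t$.

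Define $v_{j,s}=z_jw'_{j,s}/(Dw')_j$ if $z_j>0$, and $v_{j,s}=0$ otherwise. The denominators are positive by Lemma~\ref{lem:peel}(b). Then $(\gamma,v)$ is a legal move of nature, which we enter in the guide, and
\[
|Nv-w'|=|Nz-Dw'|\le\kappa C_t+R'_t+R_t=:C_{t+1}.
\]
This restores \eqref{eq:invariant}. The same estimates bound $|X(t)-Nz|$ and $|W(t)-Nv|$ by constants.
\end{pf}

\begin{pf}{Proof of part (ii)}
Alongside the play, the strategy maintains a sequence of counts that has positive probability under the given policy. At position $(y,\sigma)$ in period $t$, the current state count $\bar y$ of this sequence satisfies $\bar y\in BA(\sigma)$ and $|\bar y-Ny|\le C_t$. Initially $\bar y=hn^0$.

Append a most likely value $x$ of $X(t)$ given the counts so far. Its conditional probability is at least $(N+1)^{-|\cJ|}$. Feasibility gives $x\in M_t$, hence $x\in A(\sigma)$. By Lemma~\ref{lem:cones} and \eqref{eq:hoffman}, there is a legal move $z$ with $|Nz-x|\le\kappa C_t$. The strategy plays it.

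Let nature reply with $(\gamma,v)$. For each $j$, rescale the entries of $Nv$ out of $j$ so that they sum to $x_j$; if they all vanish, put $x_j$ on one edge of $\gamma$ out of $j$. Round the entries up or down while preserving these sums. This gives $w\in U(A(\sigma),\gamma)$ with $Dw=x$ and $|w-Nv|\le\kappa C_t+|\cE|=:C_{t+1}$. Append $w$. By \eqref{eq:next}, $Gw\in BA(\sigma\gamma)$, so the induction continues. The completed sequence, divided by $N$, is the required lattice flow.
\end{pf}

\section{Proof of Theorem~\ref{thm:exponent}}\label{app:exponent}

\begin{pf}{Proof}
Let $C_1$ be the constant of Proposition~\ref{prop:sim}. Fix a strategy $\theta$ and use the policy of part (i) of that proposition. If $\dist(Z^h,\cZ)>\epsilon$, the accompanying play has distance more than $\epsilon-C_1/N$ from $\cZ$. By \eqref{eq:modulus},
\[
N\cI(\omega^h)\ge N\Lambda_\theta(\epsilon-C_1/N)-C_2\log(N+1).
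\]
Summing the upper bound in \eqref{eq:types} over lattice flows gives $P^*_h(\epsilon)\le(N+1)^Ce^{-N\Lambda_\theta(\epsilon-C_1/N)}$. Now optimize over $\theta$.

Conversely, fix a feasible policy and take the strategy $\theta$ of part (ii). Let $\omega'$ be any play of $\theta$ whose trajectory has distance more than $\epsilon+C_1/N$ from $\cZ$. The accompanying lattice flow lies in the event $\{\dist(Z^h,\cZ)>\epsilon\}$. By \eqref{eq:modulus} and \eqref{eq:types}, it has probability at least $(N+1)^{-C}e^{-N\cI(\omega')}$. Optimizing over $\omega'$ and using $\Lambda_\theta\le\Lambda$ gives the lower bound. If there is no such play, then $\Lambda(\epsilon+C_1/N)=\infty$ and the bound is trivial.

Since $\Lambda$ is monotone, one sufficiently large constant serves throughout \eqref{eq:exponent}.
\end{pf}

\section{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

Clearly (c) implies (a).

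\begin{pf}{Proof that (a) implies (b)}
Let $\varphi$ be the family in (a), and let $\theta_h$ be the strategies given by Proposition~\ref{prop:sim}(ii). We build a finite tree of scenarios, passing to a subsequence of $h$ at each node. At node $\sigma$ we have, for each $h$, a partial play of $\theta_h$ with covers $\sigma$, ending in a move $z_h^\sigma$. These partial plays converge to a partial play of zero cost, whose last move we call $z^\sigma$.

At the root, pass to a subsequence along which the first moves converge. Suppose that a node $\sigma$ of length less than $T$ has been built, and let $\gamma\supset\supp(z^\sigma\otimes p)$ be a cover. Let nature answer $z_h^\sigma$ with $(\gamma,v_h)$, defined as follows. If $z^\sigma_j>0$, split $z^\sigma_{h,j}$ in the proportions $p_{j,\cdot}$. Otherwise put it on one edge of $\gamma$ out of $j$. This move is legal, and $v_h\to z^\sigma\otimes p$. Along a further subsequence, the replies of $\theta_h$ converge to some $z^{\sigma\gamma}$. Since the cones are closed, $z^{\sigma\gamma}\in K(\sigma\gamma)$, and $Bz^{\sigma\gamma}=G(z^\sigma\otimes p)$.

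Let $\theta$ play $z^\sigma$ as long as nature has incurred no cost, and arbitrarily afterwards. Each zero-cost play of $\theta$ is a limit of plays of the $\theta_h$, hence of lattice flows with $q^h\ge(N+1)^{-C}$. Thus $\cT(\theta)\subset\cA(\varphi)$, and $\cA(\varphi)\subset\cZ$ by Theorem~\ref{thm:family}.
\end{pf}

\begin{pf}{Proof that (b) implies (c)}
Call $\sigma$ a \emph{node} if it occurs in a zero-cost play of $\theta$. It then determines that play up to the next move of $\theta$, which we denote by $z^\sigma$. For a node $\sigma$ of length less than $T$, the scenario $\sigma\gamma$ is a node exactly when $\gamma\supset\supp(z^\sigma\otimes p)$. Let $\mu\in(0,1]$ be the smallest positive entry of the vectors $z^\sigma\otimes p$. We prove that deterministic feasible policies achieve
\begin{equation}\label{eq:mu}
\bbP\{\dist(Z^h,\cT(\theta))>\epsilon\}\le C\exp\bigl(-cN\min\{\epsilon,\mu\}^2\bigr),\qquad h\in\cH,\ \epsilon>0,
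\end{equation}
with $C,c$ depending only on the model. This implies \eqref{eq:subg}, because the distance in \eqref{eq:mu} is at most $1$, and $\min\{\epsilon,\mu\}\ge\mu\epsilon$ for $\epsilon\le1$.

Define a new strategy $\theta'$. Whenever the current scenario $\sigma$ is a node, it plays a legal move nearest to $z^\sigma$ in $|\cdot|$. Otherwise it plays arbitrarily. Consider a play of $\theta'$ with $|v(t)-z(t)\otimes p|\le\eta$ for all $t$. Suppose that its scenario $\sigma$ in period $t$ is a node, and put $d_t=|z(t)-z^\sigma|$, so that $d_0=0$. Then
\[
|v(t)-z^\sigma\otimes p|\le d_t+\eta .
\]
If $d_t+\eta<\mu$, then $v(t)$ is positive on $\supp(z^\sigma\otimes p)$. Nature's cover must contain this support, so the next scenario is again a node. By \eqref{eq:hoffman}, $d_{t+1}\le\kappa(d_t+\eta)$, where $\kappa$ serves all the cones $K(\sigma)$. By induction, there is a model constant $C_0$ such that, if $C_0\eta<\mu$, the trajectory of the play is within $C_0\eta$ of $\cT(\theta)$.

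Apply Proposition~\ref{prop:sim}(i) to $\theta'$. Outside the event in \eqref{eq:hoeffding}, the accompanying play satisfies the above bound with $\eta=C(\delta+1/N)$. So there is a model constant $C_1$ such that
\[
\bbP\{\dist(Z^h,\cT(\theta))>C_1(\delta+1/N)\}\le2T|\cE|e^{-2N\delta^2}\quad\text{whenever }C_1(\delta+1/N)<\mu.
\]
Put $\epsilon'=\min\{\epsilon,\mu\}$. If $N\epsilon'\ge3C_1$, the choice $\delta=\epsilon'/(3C_1)$ gives \eqref{eq:mu}. Otherwise $N\epsilon'^2\le3C_1$, and \eqref{eq:mu} holds once $C$ is large enough.

Finally let $\cZ=\{z\}$. Integrating \eqref{eq:subg} gives
\[
\bbE\sum_{t=0}^T\exp\bigl(\tfrac c2h\|Z^h(t)-z(t)\|^2\bigr)\le(T+1)(1+C).
\]
The left side is an additive cost for the finite MDP whose states and actions are the size-$h$ counts in $BM_t$ and $M_t$. By backward induction, a voting policy minimizes it among all feasible policies. Markov's inequality gives \eqref{eq:subg} for that policy, with new constants.
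\end{pf}

\section{Proofs of Propositions~\ref{prop:always} and~\ref{prop:opt}}\label{app:opt}

Write $A_t=A(\cE,\dots,\cE)$ for the full scenario of length $t$.

\begin{pf}{Proof of Proposition~\ref{prop:always}}
(i) We may assume $\epsilon\le1$. Each non-zero $x\in A_t$ is used with positive probability by some feasible policy: follow a sequence of counts leading to $x$ while it is realized, and use any viable actions otherwise. Averaging finitely many mean trajectories therefore gives $z^\circ\in\cP$ with $z_j^\circ(t)>0$ whenever coordinate $j$ does not vanish identically on $A_t$.

Put $z'=(1-\epsilon/2)z+(\epsilon/2)z^\circ\in\cP$. Every cover $\gamma\supset\supp(z'(t)\otimes p)$ satisfies $U(A_t,\gamma)=U(A_t,\cE)$. Free moves against $z'$ thus leave the controller the cones of the full scenario, and some strategy has $\cT(\theta)=\{z'\}$. Its constant $\mu$ is at least $c\epsilon$, and $\|z'-z\|\le\epsilon/2$. Apply \eqref{eq:mu} with tolerance $\epsilon/2$.

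(ii) Apply (i) with tolerances $\epsilon_h\to0$ such that $ch\epsilon_h^2\ge g(h)+\log C$.

(iii) Fix a strategy, and let nature make free moves in all periods other than $t$. Let $z'$ be the controller's move in period $t$. If $\|z'-z(t)\|>\epsilon$, one more free move gives a deviating play of zero cost. Otherwise $z'_j\ge z_j(t)/2$ for small $\epsilon$. For distinct edges $e,e'$ out of $j$, the moves
\[
v^\pm=z'\otimes p\pm2|\cJ|\epsilon\,(\mathbf 1_e-\mathbf 1_{e'})
\]
are then legal with the full cover, and cost $O(\epsilon^2)$ uniformly in the strategy. Under one of them, the mass at the endpoint of $e$ differs from its value in $Bz(t+1)$ by at least $2|\cJ|\epsilon$. The next move of the controller is then at distance at least $2\epsilon$ from $z(t+1)$. So $\Lambda(\epsilon)=O(\epsilon^2)$, and the optimality claim follows from the lower bound in \eqref{eq:exponent}.
\end{pf}

\begin{pf}{Proof of Proposition~\ref{prop:opt}}
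The distance to the half-space $\{z:\Gamma(z)\ge\Gamma^*\}$ is proportional to the shortfall below $\Gamma^*$ (the case $r=0$ is trivial). So the first claim is Theorem~\ref{thm:criterion} for this set. By compactness, some limit point of optimal mean trajectories lies in $\cP$ and has reward $\Gamma^*$.

It remains to show, under (i) or (ii), that every $z\in\cP$ can be played against all free moves. We have $z(0)\in K(\emptyset)$. Suppose that $z(t)\in K(\sigma)$ and that $\gamma\supset\supp(z(t)\otimes p)$ is a cover. We must show $z(t+1)\in K(\sigma\gamma)$. We use the following fact: a unit vector in the closed cone of a monoid is a limit of normalized elements of the monoid, and these elements may be replaced by any positive integer multiples.

(i) By Lemma~\ref{lem:cones}, $Bz(t+1)\in BK(\sigma\gamma)$. So there are $y_k\in BA(\sigma\gamma)$ with $N_k=|y_k|\to\infty$ and $y_k/N_k\to Bz(t+1)$. Applying \eqref{eq:hoffman} to the cone $\{\xi\ge0:F\xi\le0\}$ gives $\xi_k$ in this cone with $B\xi_k=y_k$ and $\xi_k/N_k\to z(t+1)$. Round down the entries of all actions but the cheapest, and give the remainder to the cheapest. The resulting integer vector $x_k$ satisfies $Fx_k\le0$. It is viable, because the cheapest actions are feasible in every later configuration. Hence $x_k\in A(\sigma\gamma)$ and $x_k/N_k\to z(t+1)$.

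(ii) Choose $x_k\in A(\sigma)$ and $x'_k\in A_{t+1}$ with $|x_k|=|x'_k|=N_k\to\infty$, $x_k/N_k\to z(t)$ and $x'_k/N_k\to z(t+1)$. These are counts for systems of the same size. By Lemma~\ref{lem:steer}, $Bx'_k\in GU(A(\sigma),\gamma)$ for large $k$. Hence $x'_k\in A(\sigma\gamma)$, and $z(t+1)\in K(\sigma\gamma)$.
\end{pf}

\end{document}
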